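# The Price of Pointwise Consistency for Functional Classifiers on Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline based classifiers of sampled curves reach the Bayes risk when the sample size, and then the grid size, tend to infinity. This paper determines how fast the risk can converge if almost every curve must also receive its Bayes label on all sufficiently fine grids. We take the worst case over problems whose Bayes risk on the $d$-th grid is within $\varepsilon_d$ of the functional one. For any grids with vanishing mesh, the attainable rates are characterized by a fractional covering condition. On uniform grids, some rate is attainable if and only if $\sum_{p\text{ prime}}\varepsilon_p<\infty$. Under monotonicity assumptions, the rate $\delta_d$ is attainable if and only if $\sum_d\varepsilon_d/\log(\delta_d/\varepsilon_d)<\infty$. The lower bounds hold for all classifiers, on noiseless problems whose curves are entire functions.

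## 1 Introduction

A spectrum is a function, but a spectrometer returns only its values on a grid. When the resolution is increased, one expects the error rate of a good classifier to approach the optimal one. One also expects the label given to a particular spectrum to settle on the optimal label. We call this second property *pointwise consistency*.

Rossi and Villa [9] obtain the first property for classifiers built on derivatives of smoothing splines. They give two proofs. One assumes a moment condition and relies on [5]. The other assumes nested grids and follows the martingale argument of [1]. The journal version [10] covers regression and quasi-uniform grids, and [6] transfers consistency from complete to sampled curves. These results do not address pointwise consistency. The martingale argument does provide it for the Bayes classifiers of nested grids, but successive uniform grids are not nested.

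It is classical that conditional expectations can diverge almost surely without nesting [2, 3, 8]. Riemann sums show a similar dependence on divisibility [7, 11]. However, such examples concern one prescribed sequence of operators and leave open that other classifiers do better. Indeed, pointwise consistent classifiers always exist (Proposition 1). The question is how much accuracy they must give up.

This paper answers that question in the worst case. Let $\varepsilon_d$ bound the loss in Bayes risk caused by sampling on the $d$-th grid. Whenever a rate can be guaranteed together with pointwise consistency, it is achieved by a weighted vote over subgrids. When the vote cannot guarantee it, a single problem defeats every classifier with that rate. On the uniform grids with $d$ points this gives the following picture.

- If $\varepsilon_d=1/d$, pointwise consistent classifiers may have to be arbitrarily slow.
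- If $\varepsilon_d=1/(d\log d)$, they can achieve $d^{-\beta}$ for every $\beta<1$, but no rate $(\log d)^A/d$ can be guaranteed.
- If $\varepsilon_d=d^{-\alpha}$ with $0<\alpha<1$, then any prescribed rate, however slow, can force wrong labels at $N^{1-\alpha-o(1)}$ of the first $N$ resolutions, for infinitely many $N$. This exponent is exact.

To our knowledge, no such trade-off was known. Our construction uses a rare event imitated by many decoys, an idea in the spirit of [2, 3]. Sorting integers by an extreme prime factor to control divisibility goes back to Erdős [4].

Section 2 sets the problem. Section 3 characterizes the attainable rates for arbitrary grids, and Section 4 makes the criterion explicit for uniform grids and applies it to the spline scheme.

## 2 Setup and notation

Let $X$ take values in the Sobolev space $\mathcal H^m$ on $[0,1]$, with $m\ge1$, and let $Y\in\{-1,1\}$. Write $\eta=\mathbb E(Y|X)$. The vector of values of $X$ on a grid $\tau_d$ is $X^{\tau_d}$.

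**Assumption 1.** *The grids $\tau_1,\tau_2,\dots$ are distinct, nonempty, finite subsets of $[0,1]$. The largest length $\Delta_d$ of an interval of $[0,1]\setminus\tau_d$ tends to $0$.*

This is assumed throughout. A classifier $\phi_d\in\{-1,1\}$ on $\tau_d$ is a measurable function of $X^{\tau_d}$ and of a random element $\Xi$ independent of $(X,Y)$. The element $\Xi$ may contain all the learning sets. The risk $L(\phi_d)=P(\phi_d\ne Y)$ includes averaging over $\Xi$.

Let $L^*$ and $L_d^*$ be the Bayes risks given $X$ and $X^{\tau_d}$. We say that $\phi_d$ is *wrong* if $\phi_d\eta<0$. Since $L(\phi_d)=\mathbb E(1-\phi_d\eta)/2$,

$$L(\phi_d)-L^*=\mathbb E\big(|\eta|\,\mathbf 1\{\phi_d\text{ is wrong}\}\big).\tag{1}$$

The sequence $(\phi_d)$ is **pointwise consistent** if, almost surely, only finitely many $\phi_d$ are wrong. We set $\operatorname{sign}0=1$.

**Proposition 1.** *Every problem $(X,Y)$ admits a pointwise consistent sequence. In particular, $L_d^*\to L^*$.*

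*Proof.* Let $J_dX$ be the piecewise linear interpolant of $X$ on $\tau_d$, constant beyond the extreme points. Then $\|J_dX-X\|_\infty\le\Delta_d^{1/2}\|X'\|_{L^2}$. Lipschitz functions on $C[0,1]$ are dense in $L^1$ of the law of $X$. So there are such functions $f_j$, with Lipschitz constants $\ell_j$, for which $f_j(X)\to\eta$ almost surely.

Let $j(d)\to\infty$ so slowly that $\ell_{j(d)}\Delta_d^{1/2}\to0$. Then $f_{j(d)}(J_dX)\to\eta$ almost surely, and its sign is pointwise consistent. The last claim follows from (1) by dominated convergence. ∎

From now on, $\varepsilon=(\varepsilon_d)$ and $\delta=(\delta_d)$ are positive sequences tending to $0$. Let $\mathcal P(\varepsilon)$ be the set of problems such that $L_d^*-L^*\le\varepsilon_d$ for all $d$.

The rate $\delta$ is **attainable** if every problem in $\mathcal P(\varepsilon)$ admits a pointwise consistent sequence with $L(\phi_d)-L^*=O(\delta_d)$. The sequence and the implied constant may depend on the problem, so the lower bounds apply even when the distribution is known.

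## 3 Subgrids and attainable rates

### 3.1 Voting over subgrids

For $C>0$, consider the subgrids of $\tau_d$ that are accurate enough for the rate $\delta$:

$$I_C(d)=\{b:\ \tau_b\subset\tau_d,\ \varepsilon_b\le C\delta_d\}.$$

This set is finite because $|\tau_b|\to\infty$. Any fixed $b$ lies outside it for all large $d$, because $\delta_d\to0$.

**Condition (C).** *There are $C>0$ and weights $a_b\ge0$ such that*

$$\sum_b a_b\varepsilon_b<\infty\qquad\text{and}\qquad\sum_{b\in I_C(d)}a_b\ge1\quad\text{for all large }d.\tag{2}$$

Changing finitely many terms of $\varepsilon$ or $\delta$ does not affect this condition.

**Theorem 1.** *Assume (C). Let $g_b$ be classifiers on $\tau_b$ with $L(g_b)-L^*\le A\varepsilon_b$. Then the votes*

$$\phi_d=\operatorname{sign}\sum_{b\in I_C(d)}a_bg_b\tag{3}$$

*are pointwise consistent, and $L(\phi_d)-L^*\le2AC\delta_d$ for all large $d$.*

*Proof.* Let $E_b$ be the event that $g_b$ is wrong. For large $d$, if $\phi_d$ is wrong then

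$$\sum_{b\in I_C(d)}a_b\mathbf 1_{E_b}\ \ge\ \frac12\sum_{b\in I_C(d)}a_b\ \ge\ \frac12.\tag{4}$$

By (1), $\mathbb E(|\eta|\mathbf 1_{E_b})\le AC\delta_d$ for $b\in I_C(d)$. Markov's inequality for the measure $|\eta|\,dP$ gives the risk bound.

Also, $\mathbb E\big(|\eta|\sum_ba_b\mathbf 1_{E_b}\big)\le A\sum_ba_b\varepsilon_b<\infty$. Thus $\sum_ba_b\mathbf 1_{E_b}$ converges almost surely on $\{\eta\neq0\}$. Since $\min I_C(d)\to\infty$, the left side of (4) tends to $0$ there. ∎

### 3.2 Duality and superposition

The converse needs two lemmas. The first turns the failure of (C) into a distribution on the grids.

**Lemma 1.** *Suppose (C) fails. For all $C,\gamma>0$ and all $d_0$, there is a probability vector $(w_d)$ with finite support in $[d_0,\infty)$ such that*

$$\sum_{d:\ b\in I_C(d)}w_d\le\gamma\varepsilon_b\qquad\text{for every }b.$$

*Proof.* If $I_C(d)$ is empty for some $d\ge d_0$, take the point mass at $d$. Otherwise, let $v_N$ be the minimum of $\sum_ba_b\varepsilon_b$ over the $a\ge0$ that satisfy $\sum_{b\in I_C(d)}a_b\ge1$ for $d_0\le d\le N$. This is a finite linear program, and it has a minimizer with coordinates in $[0,1]$.

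Suppose $(v_N)$ is bounded, and take a coordinatewise limit of minimizers along a subsequence. It satisfies all the constraints, as each involves finitely many coordinates. It has finite cost by Fatou's lemma. This gives (C), a contradiction.

Hence $v_N\ge1/\gamma$ for some $N$. Linear programming duality provides $y_{d_0},\dots,y_N\ge0$ with sum $v_N$ and $\sum_{d:\,b\in I_C(d)}y_d\le\varepsilon_b$ for all $b$. Take $w=y/v_N$. ∎

The second lemma combines infinitely many finite problems into one. Call a problem *regular* if $L^*=0$, the curves are restrictions of entire functions, and they lie in a set that is compact in every $\mathcal H^m$. Regular problems satisfy the moment condition of [9] for every $m$.

**Lemma 2.** *Let $V_1,V_2,\dots$ be independent random polynomials, each taking finitely many values and at least two. Set $Y_j=-1$ if $V_j$ is constant and $Y_j=1$ otherwise. Assume $\sum_jP(Y_j=-1)<\infty$. There are $c_j>0$ such that*

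$$X=\sum_jc_jV_j,\qquad Y=\prod_jY_j$$

*define a regular problem with the following properties.*

1. *For every $d$, $\;L_d^*\le\sum_j\inf_gP\big(g(V_j^{\tau_d})\ne Y_j\big)$.*
2. *If a constant value $v$ and a nonconstant value $v'$ of $V_j$ agree on $\tau_d$, then every classifier on $\tau_d$ satisfies*
$$P(\phi_d=Y\mid V_j=v')\le L(\phi_d)/P(V_j=v).$$

*Proof.* The product defining $Y$ almost surely has finitely many factors $-1$.

Let $\kappa_j$ be the infimum of the nonzero numbers $\max_{t\in\tau_d}|v(t)-v'(t)|$, where $d$ is arbitrary and $v,v'$ are values of $V_j$. For $v\ne v'$, this maximum tends to $\|v-v'\|_\infty>0$ as $d\to\infty$. Hence $\kappa_j>0$. Let $\rho_j$ be the largest modulus of a value of $V_j$ on the complex disc $|z|\le j$. Choose recursively $c_j>0$ with

$$c_j\rho_j\le2^{-j}\min\big(1,\ c_1\kappa_1/2,\ \dots,\ c_{j-1}\kappa_{j-1}/2\big).$$

The series for $X$ converges locally uniformly on $\mathbb C$, uniformly over all choices of values. So $X$ is entire, and its range is a continuous image of a product of finite sets in every $\mathcal H^m$.

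We have $\sum_{j>i}c_j\rho_j\le c_i\kappa_i/4$. Consider two sequences of values whose restrictions to $\tau_d$ first differ at index $i$. The corresponding sums differ by at least $c_i\kappa_i/2$ at some point of $\tau_d$. Thus $X^{\tau_d}$ determines every $V_j^{\tau_d}$, and does so continuously. Letting $d\to\infty$ shows that $X$ determines every $V_j$, so $L^*=0$.

For property 1, we may assume that the sum is finite. Estimate each $Y_j$ optimally from $V_j^{\tau_d}$. Almost surely all but finitely many estimates equal $1$. Their product can differ from $Y$ only if one of them errs, and the union bound applies.

For property 2, fix $\Xi$ and the $V_i$ with $i\ne j$. Replacing $v'$ by $v$ preserves $X^{\tau_d}$ and reverses $Y$. By independence,

$$P(\phi_d=Y\mid V_j=v')=P(\phi_d\ne Y\mid V_j=v)\le L(\phi_d)/P(V_j=v).\qquad∎$$

### 3.3 The lower bound

**Theorem 2.** *Suppose (C) fails. There is a regular problem in $\mathcal P(\varepsilon)$ on which every sequence of classifiers with $L(\phi_d)=O(\delta_d)$ is, with probability one, wrong for infinitely many $d$.*

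*Consequently, $\delta$ is attainable if and only if (C) holds.*

*Proof.* **Construction.** For $j\ge1$, set $\gamma_j=2^{-j}/3$ and $C_j=2j/\gamma_j$. Choose $d_j\ge j$ such that $j\delta_d\le2^{-j-2}$ for all $d\ge d_j$. Lemma 1, applied with $C_j,\gamma_j,d_j$, gives a probability vector $w^j$ with finite support $D_j$.

For $d\in D_j$, let $l_j(d)$ be the integer such that

$$j\delta_d\le2^{-l_j(d)}<2j\delta_d.$$

The set $\Lambda_j$ of these integers lies in $[j+2,\infty)$, so $\theta_j=\sum_{l\in\Lambda_j}2^{-l}\le2^{-j-1}$. Put $\pi_d(t)=\frac12\prod_{s\in\tau_d}(t-s)$, and note that $|\pi_d|\le\frac12$ on $[0,1]$. The polynomial $V_j$ equals

- the constant $l$, with probability $2^{-l}$, for each $l\in\Lambda_j$;
- the *decoy* $l_j(d)+\pi_d$, with probability $(1-\theta_j)w^j_d$, for each $d\in D_j$.

Define $(X,Y)$ by Lemma 2.

**The problem belongs to $\mathcal P(\varepsilon)$.** Fix a grid $\tau_b$. Predict $Y_j=-1$ exactly when $V_j$ coincides on $\tau_b$ with an integer $l$ such that $2^{-l}>\gamma_j\varepsilon_b$. The constants that are missed have total probability at most $2\gamma_j\varepsilon_b$.

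Suppose that the decoy with index $d$ is classified as $-1$. Since $|\pi_d|\le\frac12$, the integer observed is $l_j(d)$ and $\pi_d$ vanishes on $\tau_b$. Thus $\tau_b\subset\tau_d$. Moreover, $\gamma_j\varepsilon_b<2^{-l_j(d)}<2j\delta_d$, so $b\in I_{C_j}(d)$. By Lemma 1, these decoys have total probability at most $\gamma_j\varepsilon_b$.

Property 1 now gives $L_b^*\le\sum_j3\gamma_j\varepsilon_b=\varepsilon_b$.

**Accurate classifiers follow the decoys.** Suppose $L(\phi_d)\le A\delta_d$ for all $d$. For $d\in D_j$, the decoy $l_j(d)+\pi_d$ agrees on $\tau_d$ with the constant $l_j(d)$. By property 2,

$$P\big(\phi_d=Y\mid V_j=l_j(d)+\pi_d\big)\le A\delta_d\,2^{l_j(d)}\le A/j.$$

Summing over the decoys gives, for $j>A$,

$$P(\phi_d\ne Y\text{ for some }d\ge j)\ge(1-\theta_j)(1-A/j).$$

The right side tends to $1$, so $\phi_d\ne Y$ infinitely often almost surely. As $\eta=Y$, this proves the first claim. The equivalence follows by applying Theorem 1 to the Bayes classifiers of the grids. ∎

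Two extreme cases illustrate the criterion. If the grids are nested and $\varepsilon$ is nonincreasing, then $\delta=\varepsilon$ is attainable: take $C=2$ and give weight $1$ to the first index in each nonempty class $\{b:2^{-k-1}<\varepsilon_b\le2^{-k}\}$. If no grid contains another, then $I_C(d)\subset\{d\}$, and (C) reduces to $\sum_d\varepsilon_d<\infty$ together with $\varepsilon_d=O(\delta_d)$.

## 4 Uniform grids

Uniform grids lie between these extremes.

**Assumption 2.** *For every $d$, $\tau_d=\{1/d,2/d,\dots,1\}$.*

Then $\tau_b\subset\tau_d$ if and only if $b$ divides $d$. The letter $p$ always denotes a prime.

### 4.1 Existence of a rate

**Theorem 3.** *Under Assumption 2, some rate $\delta_d\to0$ is attainable if and only if $\sum_p\varepsilon_p<\infty$.*

*Proof.* Under (C), $I_C(p)\subset\{p\}$ for all large $p$. Hence $a_p\ge1$ for these primes, and $\sum_p\varepsilon_p<\infty$.

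Conversely, assume that this series converges. Let $B$ consist of $1$, all the primes and, for each $p$, infinitely many powers $b$ of $p$ whose values $\varepsilon_b$ sum to at most $2^{-p}$. Then $\sum_{b\in B}\varepsilon_b<\infty$.

Let $b(d)$ be the largest divisor of $d$ in $B$. A bound on $b(d)$ bounds both the prime factors of $d$ and their exponents, so $b(d)\to\infty$. Condition (C) holds with $\delta_d=\varepsilon_{b(d)}$, $C=1$ and $a=\mathbf 1_B$. ∎

When no rate is attainable, one may still hope to make wrong labels much rarer by giving up accuracy. The next result limits this gain to logarithmic factors when $\varepsilon$ decays polynomially. Let $W(N)$ be the number of $d\le N$ for which $\phi_d$ is wrong.

**Theorem 4.** *Under Assumption 2, let $\varepsilon_d=d^{-\alpha}$ with $0<\alpha<1$.*

1. *For every problem in $\mathcal P(\varepsilon)$, the Bayes classifiers of the grids satisfy $W(N)=o(N^{1-\alpha}\log^2N)$ almost surely.*
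2. *For every $\delta_d\to0$, there is a regular problem in $\mathcal P(\varepsilon)$ on which every sequence with $L(\phi_d)=O(\delta_d)$ satisfies, almost surely, $W(N)\ge N^{1-\alpha}/\log^2N$ for infinitely many $N$.*

*Proof.* By (1), $\mathbb E(|\eta|W(N))=O(N^{1-\alpha})$ for the Bayes classifiers. So $\sum_kk^{-2}2^{-k(1-\alpha)}W(2^k)$ converges almost surely. As $W$ is nondecreasing, the first claim follows.

For the second claim, let $\Pi_j$ be the set of primes in $(N_j/2,N_j]$, and let $s_j=\lfloor2^{-j}N_j^{-\alpha}|\Pi_j|\rfloor$. By the prime number theorem, we can choose $N_j\ge2j$ so large that

$$s_j\ge2N_j^{1-\alpha}/\log^2N_j\qquad\text{and}\qquad\delta_p\le2^{-j}/j\quad\text{for }p\in\Pi_j.$$

Set $V_j=0$ with probability $2^{-j}$. Otherwise set $V_j=\prod_{p\in S}\pi_p$, where $S$ is a uniformly chosen subset of $\Pi_j$ of size $s_j$. Apply Lemma 2.

On $\tau_b$ with $b\ge2$, predict $Y_j=-1$ when $V_j^{\tau_b}=0$. The product $\prod_{p\in S}\pi_p$ vanishes at $1/b$ only if $b\in S$. This has probability at most $2^{-j}b^{-\alpha}$. Hence $L_b^*\le b^{-\alpha}$, a bound which is trivial for $b=1$.

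Suppose $L(\phi_d)\le A\delta_d$ for all $d$. Given that $V_j$ is the product associated with $S$, property 2 shows that each $\phi_p$ with $p\in S$ equals $Y$ with probability at most $A/j$. By Markov's inequality, for $j>2A$,

$$P\big(W(N_j)\ge s_j/2\big)\ge(1-2^{-j})(1-2A/j).$$

These probabilities tend to $1$, so almost surely infinitely many of the events occur. ∎

### 4.2 The exact trade-off

For regularly decreasing $\varepsilon$, the transition in Theorem 3 occurs close to $1/d$. We now find the attainable rates in that region.

**Assumption 3.** *For large $d$, the sequence $d\varepsilon_d$ is nonincreasing, $d^2\varepsilon_d$ is nondecreasing, and $K_d=\delta_d/\varepsilon_d$ is nondecreasing and at least $2$.*

**Theorem 5.** *Under Assumptions 2 and 3, the rate $\delta$ is attainable if and only if*

$$\sum_d\frac{\varepsilon_d}{\log(\delta_d/\varepsilon_d)}<\infty,\tag{5}$$

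*where the sum runs over large $d$.*

We use two standard estimates. They hold with absolute constants $c,c'>0$, for all $N\ge2$ and $y\ge2$.

- **(S1)** At least $cN/\log y$ integers in $[2,N]$ are prime or have no prime factor $\le y$. This follows from Buchstab's estimate when $y\le\sqrt N$ [12, Ch. III.6], and from Chebyshev's bound otherwise.
- **(S2)** If $f$ is multiplicative and $0\le f\le1$, then $\sum_{n\le N}f(n)\le c'\frac N{\log N}\exp\big(\sum_{p\le N}f(p)/p\big)$ [12, Ch. III.3].

*Proof.* After changing finitely many terms, we may suppose that Assumption 3 holds for all $d$. By Theorem 2, it suffices to show that (C) is equivalent to (5).

**Necessity.** Assume (C), with $C\ge1$ without loss of generality. Let $R$ be the set of $d\ge2$ that are prime or have no prime factor $\le CK_d$. If $d\in R$ has a divisor $b$ with $1<b<d$, then $d/b>CK_d$, and therefore

$$\varepsilon_b\ge(d/b)\,\varepsilon_d>C\delta_d.$$

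Thus $I_C(d)\subset\{d\}$ for large $d\in R$. This forces $a_d\ge1$, so $\sum_{d\in R}\varepsilon_d<\infty$.

Since $K$ is nondecreasing, (S1) gives $|R\cap[1,N]|\ge cN/\log(CK_N)$. Also $\varepsilon_N-\varepsilon_{N+1}\ge\varepsilon_N/(N+1)$. Hence

$$\sum_{d\in R}\varepsilon_d=\sum_N|R\cap[1,N]|\,(\varepsilon_N-\varepsilon_{N+1})\ge\frac c2\sum_{N\ge2}\frac{\varepsilon_N}{\log(CK_N)},$$

which proves (5).

**Sufficiency.** For $b\ge2$, write $b$ as a product of powers of distinct primes, and let $q(b)$ be the smallest of these powers. Set $a_1=0$ and

$$a_b=16\min\Big(1,\frac{\log q(b)}{\log K_b}\Big)^2.\tag{6}$$

We verify both parts of (2), with $C=1$.

*The cost is finite.* There is an absolute constant $c''$ such that

$$\#\{2\le b\le N:\ q(b)\ge y\}\le c''N/\log y\qquad\text{for all }y>1.$$

For $2\le y\le N$, apply (S2) and Mertens' estimate to the multiplicative function with $f(p^k)=\mathbf 1\{p^k\ge y\}$. The other cases are trivial. It follows that

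$$\sum_{N<b\le2N}a_b\le16\int_0^12v\,\#\{2\le b\le2N:\ q(b)\ge K_N^v\}\,dv\le\frac{64c''N}{\log K_N}.$$

For $N=2,4,8,\dots$, monotonicity then gives

$$\sum_{N<b\le2N}a_b\varepsilon_b\le\frac{64c''N\varepsilon_N}{\log K_N}\le128c''\sum_{N/2<d\le N}\frac{\varepsilon_d}{\log K_d}.$$

So (5) implies $\sum_ba_b\varepsilon_b<\infty$.

*Every large $d$ is covered.* Put $K=K_d$. If $k$ divides $d$ and $k\le\sqrt K$, then $\varepsilon_{d/k}\le k^2\varepsilon_d\le\delta_d$, so $d/k\in I_1(d)$. In particular $d>\sqrt K$ for large $d$, since $1\notin I_1(d)$.

Write $d=q_1\cdots q_s$, where $q_1<\dots<q_s$ are powers of distinct primes. Let $r$ be the first index such that $q_1\cdots q_r>\sqrt K$. The numbers $u_i=\min(1,\log q_i/\log K)$ then satisfy $u_1+\dots+u_r>\frac12$.

For $i\le r$ and $T\subset\{i+1,\dots,r-1\}$, consider

$$k=q_1\cdots q_{i-1}\prod_{t\in T}q_t,\qquad b=d/k.$$

We have $k\le q_1\cdots q_{r-1}\le\sqrt K$, so $b\in I_1(d)$. Moreover $q(b)=q_i$ and $K_b\le K$, so $a_b\ge16u_i^2$. Distinct pairs $(i,T)$ give distinct $b$, and there are at least $2^{r-i-1}$ sets $T$ for each $i$. By the Cauchy–Schwarz inequality,

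$$\sum_{b\in I_1(d)}a_b\ \ge\ 16\sum_{i=1}^r2^{r-i-1}u_i^2\ \ge\ 16\,\frac{(u_1+\dots+u_r)^2}{\sum_{i=1}^r2^{i+1-r}}\ \ge\ 16\cdot\frac{1/4}{4}=1.\qquad∎$$

The table lists some consequences of Theorems 3 and 5. The formulas are meant for large $d$.

| Sampling loss $\varepsilon_d$ | Target rate $\delta_d$ | Attainable |
|---|---|---|
| $1/d$ or $1/(d\log\log d)$ | any sequence tending to $0$ | never |
| $1/(d\log^\alpha d)$, $0<\alpha<1$ | $\varepsilon_d\exp(\log^\beta d)$, $0<\beta<1$ | iff $\alpha+\beta>1$ |
| $1/(d\log d)$ | $\varepsilon_d\exp((\log\log d)^\beta)$, $\beta>0$ | iff $\beta>1$ |
| $1/(d\log^\alpha d)$, $\alpha>0$ | $\varepsilon_d$ | iff $\alpha>1$ |

### 4.3 Wrapping up the results

We return to the scheme of [9]. It applies a universally consistent multivariate algorithm to the pairs $(\mathbf Q_{\tau_d}X_i^{\tau_d},Y_i)_{i\le n}$, where the invertible matrix $\mathbf Q_{\tau_d}$ encodes the spline derivative. Let $\phi_{n,\tau_d}$ be the resulting classifier, all learning sets being taken from one i.i.d. sequence of labelled curves.

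Invertibility gives $L(\phi_{n,\tau_d})\to L_d^*$ as $n\to\infty$. For each problem in $\mathcal P(\varepsilon)$, there are therefore thresholds $n_d^0$ such that $L(\phi_{n,\tau_d})-L^*\le2\varepsilon_d$ whenever $n\ge n_d^0$. They depend on the problem and on the algorithm, which reflects the order of limits in [9].

**Corollary 1.** *Under Assumption 1, the following hold for all sample sizes $n_d\ge n_d^0$.*

1. *If $\delta$ is attainable, then on every problem in $\mathcal P(\varepsilon)$ the vote (3) of the classifiers $g_b=\phi_{n_b,\tau_b}$ is pointwise consistent and has excess risk $O(\delta_d)$. The weights depend only on the grids, $\varepsilon$ and $\delta$.*
2. *If $\varepsilon$ itself is not attainable, there is a regular problem in $\mathcal P(\varepsilon)$ on which $\phi_{n_d,\tau_d}$ almost surely misclassifies the new curve for infinitely many $d$. The same problem serves for every derivative order, smoothing parameter, choice of boundary conditions and universally consistent algorithm.*

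*Proof.* Apply Theorem 1 with $A=2$ for the first claim, and Theorem 2 with $\delta=\varepsilon$ for the second. ∎

On uniform grids, the second case already occurs for $\varepsilon_d=1/(d\log d)$. Thus the consistency theorem of [9] cannot be strengthened to pointwise consistency, even for noiseless labels and entire curves. Voting over subgrids restores pointwise consistency at every rate that any method can guarantee.

## References

[1] G. Biau, F. Bunea, and M. Wegkamp. Functional classification in Hilbert spaces. *IEEE Transactions on Information Theory*, 51:2163–2172, 2005.

[2] J. Dieudonné. Sur un théorème de Jessen. *Fundamenta Mathematicae*, 37:242–248, 1950.

[3] L. E. Dubins and J. Pitman. A divergent, two-parameter, bounded martingale. *Proceedings of the American Mathematical Society*, 78:414–416, 1980.

[4] P. Erdős. Note on sequences of integers no one of which is divisible by any other. *Journal of the London Mathematical Society*, 10:126–128, 1935.

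[5] T. Faragó and L. Györfi. On the continuity of the error distortion function for multiple-hypothesis decisions. *IEEE Transactions on Information Theory*, 21(4):458–460, 1975.

[6] L. Forzani, R. Fraiman, and P. Llop. Nonparametric regression based on discretely sampled curves. *REVSTAT*, 18(1):1–26, 2020.

[7] B. Jessen. On the approximation of Lebesgue integrals by Riemann sums. *Annals of Mathematics*, 35:248–251, 1934.

[8] T. de la Rue. Examples and counterexamples to almost-sure convergence of bilateral martingales. *New York Journal of Mathematics*, 8:133–144, 2002.

[9] F. Rossi and N. Villa. Consistency of derivative based functional classifiers on sampled data. In *Proceedings of ESANN*, 2008.

[10] F. Rossi and N. Villa-Vialaneix. Consistency of functional learning methods based on derivatives. *Pattern Recognition Letters*, 32(8):1197–1209, 2011.

[11] W. Rudin. An arithmetic property of Riemann sums. *Proceedings of the American Mathematical Society*, 15:321–324, 1964.

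[12] G. Tenenbaum. *Introduction to Analytic and Probabilistic Number Theory*. Third edition, American Mathematical Society, 2015.
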